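\documentclass[fleqn,11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On the number of terms in a nearly optimal perturbation of a
matrix polynomial with $k$ prescribed distinct eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P(\lambda)$ be an $n\times n$ matrix polynomial of degree $m\ge1$,
whose coefficients are perturbed, with positive weights, in order to create
$k\le n$ given distinct eigenvalues. Kokabifar, Loghmani, Psarrakos and
Karbassi bound the least size of such a perturbation by using a single term
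$p(\lambda)E$, where $p$ is a scalar polynomial and $E$ a constant matrix.
We study how many terms of this form are needed to come within a factor of
the optimum that is independent of $P$ and of the eigenvalues. One term
suffices if and only if $k\le2$. For $m\ge k-1$, the number needed is the
floor or the ceiling of $(\sqrt{8k+1}-1)/2$. For every $m$, it is
$O(k^{2/3})$, and it is at least the smaller of this floor and $m+1$.
For $k\ge4$, attaining the optimum itself requires exactly
$\min\{m+1,k^2\}$ terms in the worst case.
\end{abstract}

\section{Introduction}\label{intro}

Let $A$ be a square complex matrix. Malyshev \cite{malyshev} expressed the
spectral norm distance from $A$ to the matrices with a given multiple
eigenvalue as the maximum of a singular value over one parameter. Gracia
\cite{gracia} and Lippert \cite{lippert2} treated two prescribed eigenvalues,
and Lippert \cite{lippertk} and Mengi \cite{mengi} went on to several
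eigenvalues and to higher multiplicities.

For a matrix polynomial $P(\lambda)$ of degree $m$, there are $m+1$
coefficients to perturb, and it is customary to attach a weight to each.
Tisseur \cite{tisseur} showed that one eigenvalue can be prescribed
optimally by a perturbation
\begin{equation}\label{oneterm}
 \Delta(\lambda)=p(\lambda)E,
\end{equation}
where $p$ is a scalar polynomial and $E$ is a constant matrix. The same form
underlies the upper bounds of Papathanasiou and Psarrakos \cite{papa} and of
Psarrakos \cite{psarrakos} for a multiple eigenvalue, and that of Kokabifar,
Loghmani, Nazari and Karbassi \cite{klnk} for two eigenvalues. In 2014,
Kokabifar, Loghmani, Psarrakos and Karbassi \cite{klpk} used it to bound the
weighted distance $D_w(P,\Sigma)$ associated with a set $\Sigma$ of $k\le n$
distinct eigenvalues. They obtain $p$ by averaging the polynomials suited to
the individual eigenvalues, and $E$ from singular vectors of a matrix of
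divided differences. For perturbations of the constant coefficient, Karow and
Mengi \cite{karme} proved a singular value formula under multiplicity and
linear independence assumptions. Gernandt and Trunk \cite{gt} described
spectra that pencils can acquire through rank one perturbations of the form
(\ref{oneterm}). A recent survey of nearness problems is \cite{np}.

In this paper, we ask how far the upper bound of \cite{klpk} can be improved
by choosing $p$ and $E$ in the best possible way, and more generally, by
allowing sums
\begin{equation}\label{rterms}
 \Delta(\lambda)=p_1(\lambda)E_1+\cdots+p_r(\lambda)E_r .
\end{equation}
Suppose that $m\ge1$ and that all weights are positive. Let $R(k,m)$ be the
least $r$ for which these sums achieve $D_w(P,\Sigma)$ up to a factor
independent of $n$, $P$ and $\Sigma$. We prove that $R(k,m)=1$ exactly when
$k\le2$. So for $k\ge3$, no choice of $p$ and $E$ turns (\ref{oneterm}) into a
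bound of guaranteed relative accuracy. Our main result is
\begin{equation}\label{law}
 \lfloor\tau_k\rfloor\le R(k,m)\le\lceil\tau_k\rceil
 \quad\mbox{for } m\ge k-1,\qquad
 \mbox{where }\ \tau_k=\frac{\sqrt{8k+1}-1}{2}.
\end{equation}
In this range, it determines $R(k,m)$ when $k$ is a triangular number, and
leaves two consecutive values otherwise. For arbitrary $m$, we prove the
weaker estimates $\min\{m+1,\lfloor\tau_k\rfloor\}\le R(k,m)=O(k^{2/3})$.
We also show that for a fixed set $\Sigma$, the loss caused by
(\ref{oneterm}) is bounded exactly when $k\le m+1$, and that for $k\ge4$, an
optimal perturbation needs $\min\{m+1,k^2\}$ terms in the worst case.

The number $\tau_k$ is familiar from problems with $k$ \emph{linear}
constraints. It occurs in the Barvinok--Pataki bound \cite{barvinok,pataki},
and in the theorem of Meshulam \cite{meshulam} (see also \cite{dsp}) that an
affine space of complex matrices, all of rank at least $s$, has codimension at
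least $s(s+1)/2$. Our lower bound imitates the triangular spaces that are
extremal in that theorem. The upper bound needs a different argument, since
the eigenvalue constraints are nonlinear, and the norm must stay under control
as points of $\Sigma$ coalesce. Codimension alone says nothing in the
nonlinear case: the single equation $\det X=1$ forces full rank. The main idea
is to take a holomorphic family of perturbations with the required
eigenvalues, and to replace its parameter by a function of $\lambda$.

Section \ref{prel} contains the definitions and two reductions. In Section
\ref{family}, we construct the matrix polynomials that give all our lower
bounds. In Section \ref{perturbation}, we construct perturbations with few
terms near a cluster of prescribed eigenvalues. The upper bounds for $R(k,m)$
follow in Section \ref{bounds}, and Section \ref{examples} has two examples.

\section{Preliminaries}\label{prel}

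We fix $m\ge1$ and \emph{positive} weights $w=\{w_0,\dots,w_m\}$, and write
$w(\lambda)=\sum_jw_j\lambda^j$. As in \cite{klpk}, we consider an $n\times n$
matrix polynomial
\begin{equation}\label{P}
 P(\lambda)=A_m\lambda^m+\cdots+A_1\lambda+A_0,\qquad \det A_m\ne0,
\end{equation}
and a set $\Sigma=\{\mu_1,\dots,\mu_k\}$ of $k\le n$ distinct complex numbers.
For a scalar or matrix polynomial
$\Delta(\lambda)=\sum_{j=0}^m\Delta_j\lambda^j$, we set
$\|\Delta\|_w=\max_j\|\Delta_j\|_2/w_j$.

\begin{definition}
The \emph{separation rank} $\sr(\Delta)$ is the least number of terms in a
representation (\ref{rterms}). It equals the dimension of the span of the
coefficients of $\Delta$, and also the dimension of the span of its entries,
viewed as scalar polynomials.
\end{definition}

\begin{definition}
A perturbation $\Delta$ of degree at most $m$ is \emph{feasible} if
$P(\mu_i)+\Delta(\mu_i)$ is singular for $i=1,\dots,k$. We set
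\begin{align*}
 D_w(P,\Sigma)&=\inf\{\|\Delta\|_w:\ \Delta\mbox{ is feasible}\},\\
 D_w^{(r)}(P,\Sigma)&=\inf\{\|\Delta\|_w:\ \Delta\mbox{ is feasible and }
 \sr(\Delta)\le r\}.
\end{align*}
\end{definition}

The constraints are closed, so each infimum is attained when it is finite.
The first quantity is the distance studied in \cite{klpk}. The upper bounds of
that paper, for every value of its parameter $\gamma$, are at least
$D_w^{(1)}(P,\Sigma)$.

\begin{definition}
We denote by $R(k,m)$ the least $r\ge1$ for which there is a finite constant
$C=C(k,m,w)$ such that
\begin{equation}\label{ineq}
 D_w^{(r)}(P,\Sigma)\le C\,D_w(P,\Sigma)
\end{equation}
for all $n\ge k$, all $P$ as in (\ref{P}), and all sets $\Sigma$ of $k$ points.
\end{definition}

Different positive weights give equivalent norms, so $R(k,m)$ does not depend
on $w$. Clearly, $R(k,m)\le m+1$.

\begin{lemma}\label{compress}
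There are $n\times k$ matrices $U,V$ with orthonormal columns, and a
$k\times k$ matrix polynomial $X$, such that $UX(\lambda)V^*$ is feasible and
$\|X\|_w=D_w(P,\Sigma)$. In particular, $D_w^{(k^2)}=D_w$.
\end{lemma}

\begin{proof}
Let $\Delta$ be optimal, and let $v_i\ne0$ be a null vector of
$P(\mu_i)+\Delta(\mu_i)$. Choose $V$ with all $v_i$ in its range, $U$ with all
$\Delta(\mu_i)v_i$ in its range, and $X=U^*\Delta V$. Then
$UX(\mu_i)V^*v_i=\Delta(\mu_i)v_i$ and $\|X\|_w\le\|\Delta\|_w$.
\end{proof}

\begin{lemma}\label{disc}
To prove that $R(k,m)\le r$, it suffices to establish (\ref{ineq}) for sets
$\Sigma$ in the closed unit disc, with no condition on $A_m$.
\end{lemma}

\begin{proof}
Given $\Sigma$, some $\alpha\in\{0,2,\dots,2k\}$ satisfies
$|\mu_i-\alpha|\ge1$ for all $i$. Apply the invertible linear map
$Q(\lambda)\mapsto\lambda^mQ(\alpha+1/\lambda)$ to $P$ and to its
perturbations, and replace $\mu_i$ by $1/(\mu_i-\alpha)$. This preserves
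feasibility and separation rank, and changes norms by factors that are bounded
in terms of $k$, $m$ and $w$.
\end{proof}

We also recall the Newton--Hermite interpolation formula. Suppose that a
vector valued function $f$ is holomorphic near a finite union of disjoint
closed discs, with boundary $\Gamma$, whose interior contains the nodes
$\mu_1,\dots,\mu_h$. Its interpolating polynomial of degree less than $h$ is
\begin{equation}\label{hermite}
 \sum_{s=1}^h(\lambda-\mu_1)\cdots(\lambda-\mu_{s-1})\,
 \frac1{2\pi\mathrm{i}}\int_\Gamma
 \frac{f(\zeta)\,d\zeta}{(\zeta-\mu_1)\cdots(\zeta-\mu_s)} .
\end{equation}
Its coefficients lie in the span of the values of $f$. They stay bounded if
$f$ stays bounded on $\Gamma$ and the nodes stay away from $\Gamma$. If all
nodes tend to $0$, then (\ref{hermite}) tends to the Taylor polynomial of $f$,
uniformly over bounded families of functions.

\section{Construction of a family of matrix polynomials}\label{family}

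In this section, we show that the eigenvalue constraints can imitate a large
class of linear constraints. Fix $\Sigma$, a $k\times k$ matrix polynomial $G$
of degree at most $m$, and $k\times k$ matrices $U=[u_1\ \cdots\ u_k]$ and
$V=[v_1\ \cdots\ v_k]$, which may be singular. For small $t>0$, the matrices
$U_t=U+tI$ and $V_t=V+tI$ are nonsingular, and we define
\[
 P_t(\lambda)=t^{-1}(U_t^*)^{-1}
 \diag\{(\lambda-\mu_1)^m,\dots,(\lambda-\mu_k)^m\}\,V_t^{-1}-G(\lambda).
\]
Its leading coefficient $t^{-1}(U_t^*)^{-1}(I-tU_t^*G_mV_t)V_t^{-1}$ is
nonsingular for small $t$. The perturbation $G$ is feasible for $P_t$, so
$D_w(P_t,\Sigma)\le\|G\|_w$.

Suppose that $\Delta^{(t)}$ is feasible for $P_t$, and that
$\Delta^{(t)}\to\Delta$ along a sequence $t\to0$. For each $i$,
\[
 \det\Big(\diag\{(\mu_i-\mu_s)^m\}_{s=1}^k
 +t\,U_t^*\big(\Delta^{(t)}(\mu_i)-G(\mu_i)\big)V_t\Big)=0 .
\]
Divide the $i$th row by $t$ and pass to the limit. For $s\ne i$, the $s$th row
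becomes a nonzero multiple of $e_s^T$. Hence the $(i,i)$ entry of the limit
vanishes, that is,
\begin{equation}\label{linear}
 u_i^*\Delta(\mu_i)v_i=u_i^*G(\mu_i)v_i,\qquad i=1,\dots,k.
\end{equation}
Since the condition $\sr(\Delta)\le r$ is closed, compactness gives the
following.

\begin{lemma}\label{transfer}
Suppose that, for a given set $\Sigma$, inequality (\ref{ineq}) holds for all
$k\times k$ matrix polynomials (\ref{P}). Then, for all $G$ and all vectors
$u_i,v_i\in\C^k$, the system (\ref{linear}) has a solution with
$\sr(\Delta)\le r$ and $\|\Delta\|_w\le C\|G\|_w$.
\end{lemma}

The choice $u_i=v_i=e_a$ prescribes the $(a,a)$ entry of $\Delta(\mu_i)$.

\begin{theorem}\label{lower}
For all $k,m\ge1$, $\ R(k,m)\ge\min\{m+1,\lfloor\tau_k\rfloor\}$.
\end{theorem}

\begin{proof}
Let $s$ be this minimum, so that $s(s+1)/2\le k$, and let $r=R(k,m)$. Choose
polynomials $g_1,\dots,g_s$ of degree $s-1\le m$ with $g_a(a)=1$ and
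$g_a(b)=0$ for $b\in\{1,\dots,s\}\setminus\{a\}$. Put
$G=\diag\{g_1,\dots,g_s,0,\dots,0\}$.

For $0<\delta<1/s$, take a set $\Sigma$ that contains the distinct points
$b+a\delta$ $(1\le b\le a\le s)$. Attach the vectors $u=v=e_a$ to
$b+a\delta$, and zero vectors to any remaining points. Lemma \ref{transfer}
gives solutions of (\ref{linear}), of separation rank at most $r$, that are
bounded independently of $\delta$. Let $\Delta$ be a limit point as
$\delta\to0$. Its diagonal entries $q_1,\dots,q_s$ satisfy $q_a(a)=1$ and
$q_a(b)=0$ for $b=1,\dots,a-1$. They are therefore linearly independent, and
$r\ge\sr(\Delta)\ge s$.
\end{proof}

For one term, we can estimate the loss for each individual set $\Sigma$. Let
$K_w(\Sigma)\in[1,\infty]$ be the best constant in (\ref{ineq}) for $r=1$ and
this $\Sigma$, over all $n\ge k$ and all $P$. Define
\[
 \Lambda_i=\inf\{\|p\|_w:\ \deg p\le m,\ p(\mu_i)=w(|\mu_i|),\
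 p(\mu_s)=0\mbox{ for }s\ne i\}
\]
and $\Lambda=\max_i\Lambda_i$. Note that $\Lambda<\infty$ if and only if
$k\le m+1$.

\begin{theorem}\label{fixed}
For every $k$, $K_w(\Sigma)\le k^2\Lambda$, and for $k\ge3$,
$K_w(\Sigma)\ge\Lambda$. In particular, $K_w(\Sigma)$ is finite if and only if
$k\le m+1$.
\end{theorem}

\begin{proof}
For the upper bound, let $\Lambda<\infty$, and put $B_i=P(\mu_i)^{-1}$ whenever
the inverse exists. Ball's complex plank theorem \cite{ball} says that for
unit vectors $z_1,\dots,z_k\in\C^n$, there is a unit vector $x$ with all
$|z_i^*x|\ge k^{-1/2}$. Applied to leading right singular vectors of the
$B_i$, it gives a unit vector $x$ with $\|B_ix\|_2\ge k^{-1/2}\|B_i\|_2$. A
second application gives a unit vector $y$ with $|y^*B_ix|\ge\|B_i\|_2/k$.
Prescribe $p(\mu_i)=-1/(y^*B_ix)$ if $B_i$ exists, and $p(\mu_i)=0$ otherwise.
Then $p(\lambda)xy^*$ is feasible. Every feasible $\Delta$ satisfies
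$1/\|B_i\|_2\le\|\Delta(\mu_i)\|_2\le w(|\mu_i|)\|\Delta\|_w$, so
$|p(\mu_i)|\le k\,w(|\mu_i|)D_w(P,\Sigma)$. By Lagrange interpolation, $p$ can
be chosen with $\|p\|_w\le k^2\Lambda D_w(P,\Sigma)$.

For the lower bound, let $k\ge3$ and $K_w(\Sigma)<\infty$, and fix $i$. On the
polynomials that vanish on $\Sigma\setminus\{\mu_i\}$, evaluation at $\mu_i$
has norm $w(|\mu_i|)/\Lambda_i$, with $1/\infty=0$. By the Hahn--Banach
theorem, there is a functional $\ell(p)=\sum_{s\ne i}c_sp(\mu_s)$ such that
\begin{equation}\label{hb}
 |p(\mu_i)-\ell(p)|\le\|p\|_w\,w(|\mu_i|)/\Lambda_i
 \qquad\mbox{whenever }\deg p\le m.
\end{equation}
As $k\ge3$ and $m\ge1$, the vectors $(q(\mu_s))_{s\ne i}$ fill a space of
dimension at least two. So there is a polynomial $q$, not identically zero on
$\Sigma\setminus\{\mu_i\}$, with $\ell(q)=0$ and $\|q\|_w=1$. Choose also $g$
with $\|g\|_w=1$ and $g(\mu_i)=w(|\mu_i|)$.

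Apply Lemma \ref{transfer} to $G=\diag\{g,q,0,\dots,0\}$, attaching $e_1$ to
$\mu_i$ and $e_2$ to the other points. The $(2,2)$ entry of the resulting
$\Delta$ is nonzero and is annihilated by $\ell$. Since $\sr(\Delta)\le1$, the
$(1,1)$ entry $p$ is a multiple of it. Thus $\ell(p)=0$,
$p(\mu_i)=w(|\mu_i|)$ and $\|p\|_w\le K_w(\Sigma)$, and (\ref{hb}) gives
$\Lambda_i\le K_w(\Sigma)$.
\end{proof}

The same family shows that the number $k^2$ in Lemma \ref{compress} is sharp.

\begin{theorem}\label{exact}
Let $k\ge4$. The least $r$ such that $D_w^{(r)}(P,\Sigma)=D_w(P,\Sigma)$ for
all $n\ge k$, $P$ and $\Sigma$ is $\min\{m+1,k^2\}$.
\end{theorem}

\begin{proof}
This value suffices by Lemma \ref{compress}. For the converse, let $H$ be the
$k\times k$ matrix with entries $H_{ab}=a+b$, and let $J$ be the matrix of
ones. For unitary $Z=\diag\{z_1,\dots,z_k\}$, denote by $W(Z)$ the unitary
polar factor of $e^{\epsilon H}Ze^{\epsilon J}$. With $J'=ZJZ^*$, we have
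\[
 e^{\epsilon H}Ze^{\epsilon J}=e^{\epsilon H}e^{\epsilon J'}Z
 =e^{\epsilon(H+J')}\,e^{\epsilon^2(HJ'-J'H)/2}Z+O(\epsilon^3).
\]
The main term is a positive definite matrix times a unitary one. Hence,
uniformly in $Z$,
\[
 W(Z)=Z+\tfrac12\epsilon^2\,(HZJ-ZJZ^*HZ)+O(\epsilon^3).
\]
For $a\ne b$, the $(a,b)$ entry in the parentheses equals
$-\sum_{c\ne a,b}(b+c)z_az_b\bar z_c$ modulo the span of $z_1,\dots,z_k$. Each
character $z_az_b\bar z_c$ in this sum determines $\{a,b\}$ and $c$. Since
$k\ge4$, the vectors $(b+c)_{c\ne a,b}$ and $(a+c)_{c\ne a,b}$ are linearly
independent. So these $k^2-k$ entries, together with $z_1,\dots,z_k$, are
linearly independent functions of $Z$. We can therefore fix $\epsilon>0$ such
that the $k^2$ entries of $W(Z)$ are linearly independent.

Take rationally independent real numbers $\theta_1,\dots,\theta_k$. The curve
$Z(x)=\diag\{e^{\mathrm{i}\theta_sx}\}_{s=1}^k$ is dense in the torus, so the
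entries of $W(Z(x))$ are linearly independent analytic functions of the real
variable $x$. Their Wronskian is nonzero at some $x_0$. Consequently, for
small $\eta>0$, the matrices $W_j=W(Z(x_0+j\eta))$ with $0\le j<k^2$ are
linearly independent, and the points $\mu_s=e^{-\mathrm{i}\theta_s\eta}$ are
distinct.

Put $U=e^{\epsilon H}Z(x_0)$, $V=e^{\epsilon J}$ and
$G(\lambda)=\sum_{j=0}^mw_jW_j\lambda^j$. Adding the equations (\ref{linear})
gives
\[
 \sum_{j=0}^m\tr(M_j^*\Delta_j)=\sum_{j=0}^mw_j\tr(M_j^*W_j),\qquad
 M_j=e^{\epsilon H}Z(x_0+j\eta)e^{\epsilon J}.
\]
As $M_j$ is nonsingular, its polar factor $W_j$ is the only maximizer of
$\operatorname{Re}\tr(M_j^*E)$ subject to $\|E\|_2\le1$. Thus $G$ is the only
solution of (\ref{linear}) with $\|\Delta\|_w\le1=\|G\|_w$. Lemma
\ref{transfer}, with $C=1$, yields $r\ge\sr(G)=\min\{m+1,k^2\}$.
\end{proof}

\section{Construction of a perturbation near a cluster}\label{perturbation}

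The upper bound in (\ref{law}) will be proved by compactness, so we first
describe limits of solution sets. We use three standard facts.
\begin{description}
\item[(F1)] A sequence of projective algebraic sets of pure dimension $p$ and
bounded degree has a subsequence that converges, in the Hausdorff metric, to an
algebraic set of pure dimension $p$ (the theorems of Bishop and Chow
\cite{chirka}).
\item[(F2)] If an analytic subset of pure dimension $p$ of a product of balls
$B\times B'$, with $B\subset\C^p$, is nonempty and projects properly to $B$,
then it is a finite branched covering of $B$ \cite{chirka}.
\item[(F3)] If an algebraic subset of $\C^q$ is defined by a bounded number of
polynomials of bounded degree, and its image under a linear map to $\C^p$ has
measure zero, then a nonzero polynomial of bounded degree vanishes on that
image (a consequence of the B\'ezout inequality \cite{heintz}).
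\end{description}

\begin{lemma}\label{limit}
Let $p=q-h>0$. For $\nu=1,2,\dots$, let $Y_\nu\subset\C^q$ be the zero set of
$h$ polynomials of degree at most $k$, whose differentials are linearly
independent on a dense subset of $Y_\nu$. Suppose that all $Y_\nu$ meet a fixed
bounded set. After passing to a subsequence, there is a nonempty algebraic set
$Y$ of pure dimension $p$ with the following properties.
\begin{description}
\item[(a)] If $y$ is a regular point of $Y$ and a linear map
$\pi:\C^q\to\C^p$ is injective on the tangent space $T_yY$, then for large
$\nu$ there are $y^\nu\in Y_\nu$ with $\pi y^\nu=\pi y$ and $y^\nu\to y$.
\item[(b)] There is a dense Zariski open set $Y^\circ$ of regular points of
$Y$ such that each of its points has a neighborhood $\Omega$ in $Y$ which, for
large $\nu$, admits holomorphic maps $\phi_\nu:\Omega\to Y_\nu$ converging
uniformly to the identity.
\end{description}
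\end{lemma}

\begin{proof}
The sets $Y_\nu$ have pure dimension $p$ and degree at most $k^h$. Apply (F1)
to their projective closures, and let $Y$ be the affine part of the limit.

Given $y$ and $\pi$ as in (a), use coordinates in which $\pi$ is the projection
of $\C^p\times\C^h$ onto its first factor. There are balls $B,B'$ with
$y\in B\times B'$ such that $Y\cap(\overline B\times\overline{B'})$ is the graph
of a holomorphic map $\overline B\to B'$. For large $\nu$, the set $Y_\nu$
meets $B\times B'$ and misses $\overline B\times\partial B'$. By (F2),
$Y_\nu\cap(B\times B')$ is a branched covering of $B$. Its fibers converge
uniformly to the points of the graph, and (a) follows.

For (b), fix a map $\pi$ that is injective on the tangent space at some regular
point of each component of $Y$. Let $Z_\nu\subset Y_\nu$ be the zero set of the
Jacobian determinant of the $h$ equations along $\ker\pi$. Apart from an
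algebraic subset of dimension less than $p$, it consists of critical points of
$\pi$ on the regular part of $Y_\nu$. By Sard's theorem, $\pi(Z_\nu)$ has
measure zero. By (F3), it is annihilated by a polynomial $f_\nu$ of bounded
degree whose coefficient vector has norm one. Pass to a subsequence with
$f_\nu\to f\ne0$.

Let $Y^\circ$ consist of the regular points $y$ such that $\pi$ is injective on
$T_yY$ and $f(\pi y)\ne0$. For such a point, choose $B$ so that $f$ has no zero
on $\overline B$. For large $\nu$, the above covering is then unbranched, and
has a holomorphic section $\sigma_\nu$. Take $\phi_\nu=\sigma_\nu\circ\pi$.
\end{proof}

Now let $1\le h\le k<N$. Suppose that the distinct nodes
$\mu_{1,\nu},\dots,\mu_{h,\nu}$ tend to $0$ as $\nu\to\infty$, and that
$H_{i,\nu}\subset\C^N$ are algebraic hypersurfaces of degree at most $k$. We
identify a vector polynomial
$y(\lambda)=y_0+y_1\lambda+\cdots+y_{h-1}\lambda^{h-1}$ with a point of
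$\C^{hN}$, and consider
\begin{equation}\label{Ynu}
 Y_\nu=\{y:\ y(\mu_{i,\nu})\in H_{i,\nu}\ \mbox{ for }i=1,\dots,h\}.
\end{equation}
Assume that these sets meet a fixed bounded set. Each of them is linearly
isomorphic to $H_{1,\nu}\times\cdots\times H_{h,\nu}$. Taking squarefree
equations for the hypersurfaces, we can apply Lemma \ref{limit}. We keep the
resulting subsequence and the limit $Y$, which has codimension $h$.

\begin{definition}
For a regular point $y$ of $Y$ and $0\le j<h$, let
\[
 T_j(y)=\{\xi_j:\ \xi\in T_yY,\ \xi_0=\cdots=\xi_{j-1}=0\}\subset\C^N .
\]
After shrinking $Y^\circ$, the codimension $c_j$ of $T_j(y)$ is constant on the
intersection of $Y^\circ$ with each irreducible component of $Y$. We call
$(c_0,\dots,c_{h-1})$ the \emph{type} of the component.
\end{definition}

Since $\sum_j\dim T_j(y)=\dim T_yY$, every type satisfies
\begin{equation}\label{type}
 c_0+c_1+\cdots+c_{h-1}=h .
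\end{equation}

\begin{definition}
Let $0\le j\le h$, and let $L$ be a subspace of $\C^N$. The pair $(j,L)$ is
\emph{attainable} if there is a bounded sequence $y^\nu\in Y_\nu$, defined for
all large $\nu$, with $y^\nu_j,\dots,y^\nu_{h-1}\in L$.
\end{definition}

The coefficients of such a polynomial $y^\nu$ span at most $j+\dim L$
dimensions. The pair $(h,L)$ is always attainable. The first part of the next
lemma is the main step: it shows that a small codimension at one coefficient
gives control of all the later coefficients.

\begin{lemma}\label{cluster}
\textup{(a)} Let $0\le c<k$. If some component of $Y$ has $c_j\le c$, then
$(j,L)$ is attainable for almost every subspace $L$ of dimension $c+1$.

\textup{(b)} If every component of $Y$ has $c_j=\cdots=c_{h-1}=0$, then
$(j,\{0\})$ is attainable.
\end{lemma}

\begin{proof}
(a) We first move the $j$th coefficient into $L$. On the part of the given
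component that lies in $Y^\circ$, the truncation $y\mapsto(y_0,\dots,y_{j-1})$
has constant rank. Let $F$ be a nonempty fiber. It is a smooth quasi-affine
variety, and the differential of the map $\psi:F\to\C^N$, $\psi(y)=y_j$, has
range $T_j(y)$. Hence $\psi(F)$ is a constructible set of dimension
$N-c_j\ge N-c$. The lines spanned by its nonzero points form a constructible
set of codimension at most $c$ in projective space. So almost every $L$ of
dimension $c+1$ contains a nonzero point of $\psi(F)$. Moreover, $GL_N(\C)$
acts transitively on the nonzero vectors, so by the parametric transversality
theorem, almost every $L$ is transversal to $\psi$ wherever $\psi\ne0$. Thus,
for almost every $L$, there is $y\in F$ with
\[
 y_j\in L\qquad\mbox{and}\qquad T_j(y)+L=\C^N .
\]

Fix such $L$ and $y$. Put $e=N-c-1$, and let $\kappa:\C^N\to\C^e$ be linear
with kernel $L$. The map $\kappa\psi$ is a submersion at $y$ and vanishes
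there. It has a holomorphic local section $z\mapsto\Phi(z,\cdot)\in F$ through
$y$, defined on a small ball $B$ around $0\in\C^e$. The first $j$ coefficients
are constant on $F$, and therefore
\begin{equation}\label{normal}
 \kappa\,\Phi(z,\lambda)=g(\lambda)
 +\lambda^j\big(z+\lambda\chi(z,\lambda)\big),
\end{equation}
where $g$ has degree less than $j$ and $\chi$ is holomorphic. By Lemma
\ref{limit}(b), if $B$ is small enough, there are holomorphic families
$\Phi_\nu(z,\cdot)\in Y_\nu$ converging to $\Phi(z,\cdot)$ uniformly on $B$.

We now replace the parameter $z$ by a polynomial
\[
 \mathbf z(\lambda)=z_0+z_1\lambda+\cdots+z_{h-j-1}\lambda^{h-j-1},
 \qquad z_0\in B,\quad z_1,\dots,z_{h-j-1}\in\C^e .
\]
Let $\Theta(\mathbf z)$ be the list of the first $h-j$ Taylor coefficients of
$\mathbf z(\lambda)+\lambda\chi(\mathbf z(\lambda),\lambda)$. The constant
coefficient is $z_0$, and the coefficient of $\lambda^s$ is $z_s$ plus a
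holomorphic function of $z_0,\dots,z_{s-1}$. Solving recursively, we find a
zero $\hat{\mathbf z}$ of $\Theta$, with $\hat z_0=0$, at which the Jacobian
matrix is unit triangular. Choose $\epsilon>0$ and a bounded neighborhood
$\mathcal U$ of $\hat{\mathbf z}$ such that $\mathbf z(\lambda)$ stays in a
compact subset of $B$ for $\mathbf z\in\mathcal U$ and $|\lambda|\le\epsilon$.

For $\mathbf z\in\mathcal U$ and large $\nu$, let $\Psi_\nu(\mathbf z)$ be the
polynomial of degree less than $h$ that interpolates the function
$\lambda\mapsto\Phi_\nu(\mathbf z(\lambda),\lambda)$ at
$\mu_{1,\nu},\dots,\mu_{h,\nu}$. At the node $\mu_{i,\nu}$, it takes the same
value as the polynomial $\Phi_\nu(\mathbf z(\mu_{i,\nu}),\cdot)$. The latter
belongs to $Y_\nu$, so this value lies in $H_{i,\nu}$. Consequently,
\[
 \Psi_\nu(\mathbf z)\in Y_\nu\qquad\mbox{for all }\mathbf z\in\mathcal U .
\]
By (\ref{hermite}), the holomorphic maps $\Psi_\nu$ converge, uniformly on
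$\mathcal U$, to the Taylor polynomial of degree $h-1$ of
$\Phi(\mathbf z(\lambda),\lambda)$. In particular, they are uniformly bounded.

Let $\Theta_\nu(\mathbf z)$ be obtained by applying $\kappa$ to the
coefficients of $\lambda^j,\dots,\lambda^{h-1}$ in $\Psi_\nu(\mathbf z)$. By
(\ref{normal}), $\Theta_\nu\to\Theta$ uniformly on $\mathcal U$. A
nondegenerate zero persists under uniform convergence of holomorphic maps. So
for large $\nu$, $\Theta_\nu$ has a zero $\mathbf z^\nu\in\mathcal U$, and
$y^\nu=\Psi_\nu(\mathbf z^\nu)$ is the required sequence.

(b) Let $\mathcal V=\{\xi:\ \xi_0=\cdots=\xi_{j-1}=0\}$. For $y\in Y^\circ$,
\[
 \dim(T_yY\cap\mathcal V)=\sum_{s\ge j}\dim T_s(y)=(h-j)N=\dim\mathcal V .
\]
Thus every constant vector field in $\mathcal V$ is tangent to $Y^\circ$. Since
$Y$ is algebraic and $Y^\circ$ is dense in it, $Y+\mathcal V=Y$. Translating a
regular point, we obtain a regular point $y$ with $y_j=\cdots=y_{h-1}=0$. The
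coordinates of $\xi_j,\dots,\xi_{h-1}$ are linearly independent functionals on
$T_yY\supset\mathcal V$. Complete them to a map $\pi$ as in Lemma
\ref{limit}(a). That lemma gives the required sequence.
\end{proof}

\section{Bounds for $R(k,m)$}\label{bounds}

We now combine the clusters.

\begin{lemma}\label{upper}
If $m\ge k-1$, then $R(k,m)\le\lceil\tau_k\rceil$.
\end{lemma}

\begin{proof}
Lemma \ref{compress} covers $k=1$. Let $k\ge2$, $N=k^2$ and
$r=\lceil\tau_k\rceil$, so that $r\le k\le r(r+1)/2$. Suppose that the claim
fails. Note that $D_w=0$ implies $D_w^{(r)}=0$. By Lemma \ref{disc} and
scaling, there are matrix polynomials $P_\nu$, and sets
$\Sigma_\nu=\{\mu_{1,\nu},\dots,\mu_{k,\nu}\}$ in the closed unit disc, with
\begin{equation}\label{contra}
 D_w(P_\nu,\Sigma_\nu)=1\qquad\mbox{and}\qquad
 D_w^{(r)}(P_\nu,\Sigma_\nu)\to\infty .
\end{equation}
Take $U_\nu$, $V_\nu$ and $X_\nu$ from Lemma \ref{compress}. The polynomial
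\[
 E\mapsto\det\big(P_\nu(\mu_{i,\nu})+U_\nu EV_\nu^*\big),\qquad
 E\in\C^{k\times k}=\C^N,
\]
has degree at most $k$, being affine in each column of $E$, and it vanishes at
$X_\nu(\mu_{i,\nu})$. Let $H_{i,\nu}$ be its zero set, or any hyperplane through
$X_\nu(\mu_{i,\nu})$ if the polynomial is identically zero.

Pass to a subsequence along which all nodes converge. Let
$\zeta_1,\dots,\zeta_g$ be the distinct limits, and let $h_a$ be the number of
nodes that tend to $\zeta_a$. For each such cluster, form the sets (\ref{Ynu})
in the variable $\lambda-\zeta_a$. They contain the interpolants of $X_\nu$ at
the nodes of the cluster, which are bounded by (\ref{hermite}). Hence, along a
further subsequence, Section \ref{perturbation} applies to all clusters.

Choose one component of the limit set for each cluster. If the $a$th one has
type $(c_0,\dots,c_{h_a-1})$, and $c\ge0$ is an integer, let $j_a(c)$ be the
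least $j$ with $c_j\le c$, or $h_a$ if there is none. By (\ref{type}),
\begin{equation}\label{count}
 \sum_{c\ge0}j_a(c)=\sum_{j=0}^{h_a-1}\min\{c_0,\dots,c_j\}\le h_a,
\end{equation}
with equality only if the type is nonincreasing. Put $j(c)=\sum_aj_a(c)$, so
that $\sum_{c\ge0}j(c)\le k$. There are two cases.

\emph{Case 1.} For some choice of components and some $c\le r-1$, we have
$j(c)+c+1\le r$. By Lemma \ref{cluster}(a), there is a single subspace $L$ of
dimension $c+1$ such that $(j_a(c),L)$ is attainable for every cluster $a$.

\emph{Case 2.} For every choice of components, $j(c)\ge r-c$ for
$c=0,\dots,r-1$. Then
\[
 \frac{r(r+1)}2\le\sum_{c\ge0}j(c)\le k\le\frac{r(r+1)}2 .
\]
So for every choice, $j(0)=r$ and equality holds in (\ref{count}). In
particular, all types are nonincreasing. Changing one component at a time, we
see that $j_a(0)$ is the same for all components belonging to the $a$th
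cluster. By Lemma \ref{cluster}(b), $(j_a(0),\{0\})$ is attainable for every
$a$.

In both cases, we obtain for large $\nu$ one polynomial for each cluster, which
takes values in $H_{i,\nu}$ at the nodes of that cluster. These polynomials are
bounded independently of $\nu$, and for each $\nu$, all their coefficients
together span at most $r$ dimensions. Place them on fixed disjoint discs around
$\zeta_1,\dots,\zeta_g$, and interpolate the resulting holomorphic function on
$\Sigma_\nu$. By (\ref{hermite}), the interpolants $\tilde X_\nu$ are bounded
and have separation rank at most $r$. Their degree is at most $k-1\le m$, and
$\tilde X_\nu(\mu_{i,\nu})\in H_{i,\nu}$ for all $i$. Thus
$U_\nu\tilde X_\nu V_\nu^*$ is feasible, contradicting (\ref{contra}).
\end{proof}

For two eigenvalues, the smaller value in (\ref{law}) is the correct one.

\begin{lemma}\label{two}
For every $m\ge1$, $\ R(2,m)=1$.
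\end{lemma}

\begin{proof}
By Lemma \ref{disc}, we may assume that $|\mu_1|,|\mu_2|\le1$. Put
$\delta=|\mu_1-\mu_2|/2\le1$. Call a pair of matrices $X=(X_1,X_2)$ feasible if
both matrices $P(\mu_i)+X_i$ are singular, and set
\[
 \mathcal N(X)=\max\{\|X_1\|_2,\|X_2\|_2\}+\|X_1-X_2\|_2/\delta .
\]
Up to constants depending only on $m$ and $w$, the pair of values of a
perturbation $\Delta$ has size at most $\|\Delta\|_w$, and the linear
interpolant of a pair $X$ has norm at most $\mathcal N(X)$. Let $X$ minimize
$\mathcal N$ over the feasible pairs. If the minimum is zero, there is nothing
to prove. Otherwise, scale so that $\mathcal N(X)=1$. It suffices to find a
linearly dependent feasible pair of size at most $30$.

Consider any feasible pair $X'$ with $\mathcal N(X')\le2$, and unit null vectors
$v_i$ of $P(\mu_i)+X_i'$, normalized by $v_1^*v_2\ge0$. If
$\|v_1-v_2\|_2>\delta/10$, there is a vector $z$ with $z^*v_1=0$, $z^*v_2=1$
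and $\|z\|_2\le15/\delta$. Then $E=X_1'+(X_2'-X_1')v_2z^*$ satisfies
$Ev_i=X_i'v_i$ and $\|E\|_2\le30$, and the pair $(E,E)$ finishes the proof. The
same argument applies to left null vectors. We may therefore assume that
normalized null vectors of such pairs, on either side, are always within
$\delta/10$ of each other. The orthogonal projections onto them are then also
within $\delta/10$.

Let $a=\max_i\|X_i\|_2\in(0,1]$, so that $\|X_1-X_2\|_2=(1-a)\delta$. Let $v_i$
be normalized right null vectors for $X$, and put $b_i=X_iv_i$. The pair
$X_i'=b_iv_i^*$ is feasible, and $\mathcal N(X')\le1+a/10$. Let $u_i$ be
normalized left null vectors for $X'$. The pair $u_iu_i^*X_i'$ is feasible too,
so by minimality,
\[
 1\le\max_i|u_i^*b_i|+(1-a)+a/5 .
\]
By symmetry, we may take $|u_1^*b_1|\ge4a/5$, and then $|u_2^*b_1|\ge a/2$. Set
\[
 Z_1=\frac{1}{v_2^*v_1}\,b_1v_2^*\qquad\mbox{and}\qquad
 Z_2=\frac{u_2^*b_2}{u_2^*b_1}\,b_1v_2^* .
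\]
Since $Z_1v_1=X_1'v_1$ and $u_2^*Z_2=u_2^*X_2'$, this linearly dependent pair is
feasible. From $v_2^*v_1\ge1-\delta^2/200$ and $\|b_1-b_2\|_2\le\delta$, we get
$\|Z_1-b_1v_2^*\|_2\le\delta$ and $\|Z_2-b_1v_2^*\|_2\le2\delta$. Hence
$\mathcal N(Z)\le6$.
\end{proof}

When $m<k-1$, the final interpolation in Lemma \ref{upper} is not available. We
then keep the left eigenvectors fixed, and afterwards the right ones, so that
the constraints become linear. The rank argument below goes back to Flanders
\cite{flanders}.

\begin{lemma}\label{general}
Let $1\le d\le k$ be an integer and $r=d^2+2\lfloor k/d\rfloor$. Then
(\ref{ineq}) holds for every $m$, with a constant that depends only on $k$.
\end{lemma}

\begin{proof}
Let $\Pi$ be a normed space of dimension at most $k^2$, give
$\Pi^k=\Pi\otimes\C^k$ the maximum norm, and let $T:\Pi^k\to\C^k$ be linear. We
claim that there are subspaces $S\subset\C^k$ and $W\subset\Pi$, with
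$\dim S\le d$ and $\dim W\le k/d$, such that
\begin{equation}\label{split}
 \Pi^k=\ker T+\Pi\otimes S+W\otimes\C^k,
\end{equation}
and such that every $x$ splits accordingly into parts of norm at most
$C_k\|x\|$.

Choose $z_1,\dots,z_d\in\C^k$ in turn, each time maximizing the dimension of
$I_a=T(\Pi\otimes\operatorname{span}\{z_1,\dots,z_a\})$. The increments of this
dimension are nonincreasing, so the last one, $\rho$, is at most $k/d$. The maps
$T_z:\Pi\to\C^k/I_{d-1}$ induced by $p\mapsto T(p\otimes z)$ form a linear
space, in which $T_{z_d}$ has the largest rank, namely $\rho$. Every $T_z$ maps
$\ker T_{z_d}$ into the range of $T_{z_d}$, since otherwise
$T_{z_d}+\epsilon T_z$ would have larger rank for small $\epsilon\ne0$. So
(\ref{split}) holds with $S=\operatorname{span}\{z_1,\dots,z_d\}$ and with $W$ a
complement of $\ker T_{z_d}$.

To obtain the constant, use an Auerbach basis to replace $\Pi$ by a coordinate
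space with the maximum norm, at the cost of a factor depending only on $k$. A
pair $(S,W)$ that satisfies (\ref{split}) for one kernel satisfies it, with a
uniform constant, for all nearby kernels of the same dimension. The possible
kernels form finitely many compact Grassmannians, and the claim follows.

Take $U$, $V$ and $X$ from Lemma \ref{compress}, and let $\Pi$ be the span of
the entries of $X$, with the norm $\|\cdot\|_w$. Let $u_i\ne0$ be a left null
vector of $P(\mu_i)+UX(\mu_i)V^*$, and put $Tx=(u_i^*Ux(\mu_i))_{i=1}^k$. Split
each column of $X$ by (\ref{split}), and discard its part in $\ker T$. The
$u_i$ remain left null vectors. In place of $X$, we now have $QY+X'$, where $Q$
is a constant $k\times d$ matrix with orthonormal columns, $Y$ is a $d\times k$
matrix with entries in $\Pi$, and $\sr(X')\le k/d$.

Let $v_i\ne0$ be right null vectors for this new perturbation. Repeat the
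procedure on the rows of $Y$, with $Ty=(y(\mu_i)V^*v_i)_{i=1}^k$. It preserves
feasibility, and replaces $Y$ by the sum of two polynomials of separation ranks
at most $d^2$ and $k/d$. Both steps increase norms by factors depending only on
$k$.
\end{proof}

Collecting Theorem \ref{lower} and Lemmas \ref{upper}--\ref{general}, with
$d=\lceil k^{1/3}\rceil$ in the last one, we arrive at the main theorem.

\begin{theorem}\label{main}
Let $k,m\ge1$, let all weights be positive, and let
$\tau_k=(\sqrt{8k+1}-1)/2$.
\begin{description}
\item[(a)] $R(k,m)=1$ if and only if $k\le2$.
\item[(b)] If $m\ge k-1$, then
$\lfloor\tau_k\rfloor\le R(k,m)\le\lceil\tau_k\rceil$. If in addition
$k=r(r+1)/2$ for a positive integer $r$, then $R(k,m)=r$.
\item[(c)] For every $m$,
\[
 \min\{m+1,\lfloor\tau_k\rfloor\}\le R(k,m)\le
 \min\{m+1,\ 3k^{2/3}+2k^{1/3}+1\}.
\]
In particular, $R(k,m)=m+1$ when $k\ge(m+1)(m+2)/2$.
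\end{description}
\end{theorem}

\begin{remark}
The constants in Lemmas \ref{upper} and \ref{general} do not depend on $n$, but
they come from compactness and we have no explicit estimates for them. We do
not know whether $R(k,m)=O(\sqrt k)$ holds uniformly in $m$. The lower bounds
concern the worst case, and do not exclude good behavior of (\ref{oneterm}) on
particular problems.
\end{remark}

\section{Examples}\label{examples}

Our first example gives a rate for the failure of (\ref{oneterm}) in the
smallest possible case.

\begin{example}
Let $m=1$, $w=\{1,1\}$, $\Sigma=\{0,1,-1\}$ and $0<t\le1/512$. Consider the
$3\times3$ pencil
\[
 P(\lambda)=\left[\begin{array}{ccc}
 t^{-1}\lambda-1&0&0\\
 0&t^{-1}(\lambda-1)-\lambda&t^{-2}(1-\lambda)\\
 0&t^{-2}(1-\lambda)&2t^{-3}\lambda
 \end{array}\right],
\]
whose leading coefficient has determinant $(1-2t)/t^5$. With
$G(\lambda)=\diag\{1,\lambda,0\}$ and $U=[\,e_1\ \ e_2\ \ e_2+te_3\,]$, we have
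\[
 U^*(P(\lambda)+G(\lambda))U=t^{-1}\diag\{\lambda,\lambda-1,\lambda+1\}.
\]
Hence $G$ is feasible. Now let $\Delta$ be feasible with $\sr(\Delta)\le1$, put
$\varepsilon=\max\{1,\|\Delta\|_w\}$, and suppose that
$t\varepsilon^3\le1/512$. We have
$\|\Delta(\mu_i)-G(\mu_i)\|_2\le3\varepsilon$, so the matrix
$M=U^*(\Delta(\mu_i)-G(\mu_i))U$ has norm at most $7\varepsilon$. The matrix
$t^{-1}\diag\{\mu_i-\mu_s\}_{s=1}^3+M$ is singular, and deleting its $i$th row
and column leaves a block whose inverse has norm at most $2t$. Taking the Schur
complement gives $|M_{ii}|\le98t\varepsilon^2$.

Let $p$ and $q$ be the first two diagonal entries of $\Delta$, and put
$\eta=106t\varepsilon^2$. Replacing $e_2+te_3$ by $e_2$ changes $M_{33}$ by at
most $8t\varepsilon$, so
\[
 |p(0)-1|\le\eta,\qquad |q(1)-1|\le\eta,\qquad |q(-1)+1|\le\eta .
\]
Since $q$ is linear, $|q(0)|\le\eta$. The polynomials $p$ and $q$ are linearly
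dependent, so $p(0)q(1)=p(1)q(0)$. As $\eta\le\varepsilon\eta<1/4$, this gives
$9/16<(1-\eta)^2\le2\varepsilon\eta<1/2$, a contradiction. We conclude that
\[
 D_w(P,\Sigma)\le1\qquad\mbox{and}\qquad
 D_w^{(1)}(P,\Sigma)\ge\tfrac18\,t^{-1/3}.
\]
So the upper bound of \cite{klpk} overestimates the distance by a factor of at
least $t^{-1/3}/8$, for every $\gamma$ at which it is defined.
\end{example}

The second example lists some values given by Theorems \ref{exact} and
\ref{main}.

\begin{example}
For pencils, $R(k,1)=2$ for all $k\ge3$. For quadratic matrix polynomials,
$R(2,2)=1$, $R(3,2)=2$, and $R(k,2)=3$ for all $k\ge6$. Thus, from six
eigenvalues on, a nearly optimal update may require linearly independent
changes of the three coefficients. For $k=10$ and $m\ge99$, four terms always
come within a constant factor of the distance and three terms do not, whereas
every optimal perturbation may need $100$ terms.
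\end{example}

\end{document}
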